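# One Learning Law for All Robustly Solvable Continuous Plants: Sharp Limits of Iterative Learning Control Under Bounded Nonrepetitive Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for data-driven iterative learning control (ILC) typically assume a globally Lipschitz plant, a known control direction, and uncertainties that almost repeat. We give one learning law that needs none of these. It applies to discrete-time multivariable plants with continuous dynamics, bounded references and bounded additive uncertainties, provided that the tracking equation is robustly solvable for the current input. For one output, this just means surjectivity.

With current-trial feedback and a tolerance $\rho\ge0$, all signals are bounded and the asymptotic error is at most $\max\{\rho,D-\rho\}$. Here $D$ is the diameter of the part of the disturbance that the past leaves undetermined. The bound is sharp in the worst case among deterministic laws. In particular, $\rho=0$ gives perfect tracking under all bounded slowly varying, almost periodic, band-limited or continuously recursive uncertainties, without an internal model.

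For monotone single-input single-output plants with a fixed reference, we also characterize the types of unmeasured model variation that can always be learned away. All results are asymptotic, and the law stores every past trial.

## I. Introduction

A machine that repeats a task can use its earlier errors to correct later trials. Iterative learning control (ILC), introduced in [1] and surveyed in [2], [3], turns this observation into a design method. Its appeal is that tracking can become perfect although little is known about the plant. Two questions lie behind much of the theory. How little may be known? And how far may the trials be from exact repetitions?

Data-driven ILC approaches the first question through dynamical linearization [4]. Meng and Zhang [5] gave an optimization-based design of this kind, with an analysis that accounts for the iteration dependence of the linearization. Their plant is single-input single-output (SISO) and has globally bounded partial derivatives. Its input gain has a known sign and is bounded away from zero, and the tuning uses a bound on the derivatives. Under bounded nonrepetitive disturbances and initial shifts they obtain bounded errors. They obtain perfect tracking when the trial-to-trial increments of these uncertainties tend to zero.

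Work on the second question falls into three classes. Robust designs bound the effect of nonrepetitiveness [5], [6]. Internal-model and predictive designs remove or reduce it by assuming a model of its evolution [7]–[9]. Adaptive designs assume a parametrized plant. In the last class, Gao, Shen and Tayebi [10] recently treated non-affine SISO plants that are linear in unknown parameters, with known Lipschitz regressors and nonvanishing gain. For relative degree one, their error bound is the disturbance bound plus a term due to the initial estimation error. Outside ILC, finite mistake bounds are known for compactly parametrized model classes equipped with a robust controller for each model [11].

To our knowledge, these results do not determine which uncertainties can be learned away from an unknown nonlinear plant, or how much error the others must cause. This paper addresses both points.

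1. We construct one law for all continuous multivariable plants satisfying a solvability condition, with bounded references and bounded additive uncertainties. It uses no order, gain, direction, growth bound or disturbance model. With current-trial feedback, its asymptotic error at time $t+1$ is at most $\max\{\rho,D_t-\rho\}$, where $D_t$ measures the unpredictability of the disturbance. Under a stronger solvability condition, met by all plants of [5], it rejects predictable uncertainties without feedback.

2. We prove matching lower bounds for deterministic laws. A law that knows the plant and all limiting patterns of the disturbance still has worst-case error at least $D_t/2$. The choice $\rho=D_t/2$ attains this value. The choice $\rho=0$ needs no knowledge of the disturbance and loses a factor of two, which is unavoidable.

3. We treat unmeasured parameters that change the model itself, for SISO plants that are strictly monotone and onto in the input and have a fixed reference. A type of variation can be rejected in every such plant, driven by any finite number of sequences of that type, exactly when its limiting patterns are jointly recurrent. The same law achieves this.

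Several ingredients have earlier sources. Comparison with similar past situations is Lorenz's method of analogues [12]. Nearest-neighbor arguments based on compactness appear in nonparametric prediction and control [13]–[15], and stored experience has been used in ILC [16]. Locating zeros from nearby opposite labels is the idea of bisection and of simplicial algorithms [17]. Choosing an action that neutralizes a data-dependent test resembles defensive forecasting [18]. The factor two is familiar from interpolatory algorithms [19]. Predictability and joint recurrence come from topological dynamics [20], [21]. Our boundedness proof uses induction over time, as does the analysis in [5].

Section II states the problem and Section III gives the law. Section IV proves the upper and lower bounds. Section V treats nonrepetitive models. Sections VI and VII contain examples and conclusions. The lemmas are proved in the appendices.

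*Notations:* $\mathbb Z_T=\{0,\dots,T\}$, $\|\cdot\|$ is the maximum norm, and $B_R=\{u\in\mathbb R^q:\|u\|\le R\}$. A subscript $i$ denotes an output component. For two-sided vector sequences, the shift is $(S\eta)_m=\eta_{m+1}$. The metric
$$\operatorname{dist}(\eta,\eta')=\sum_{m}2^{-|m|}\min\{1,\|\eta_m-\eta'_m\|\}$$
describes entrywise convergence.

## II. Problem Statement

For trials $k=1,2,\dots$ and times $t\in\mathbb Z_{T-1}$, consider
$$y_k(t+1)=f_t\big(x_k(t),u_k(t)\big)+w_k(t),\qquad y_k(0)=w_k(-1), \tag{1}$$
where $y_k(t)\in\mathbb R^p$, $u_k(t)\in\mathbb R^q$, and
$$x_k(t)=\big(y_k(0),\dots,y_k(t),u_k(0),\dots,u_k(t-1)\big).$$
The maps $f_t$ are unknown. They may depend on the whole history $x_k(t)$, so no system order is specified. The vector $w_k=(w_k(-1),\dots,w_k(T-1))$ collects the initial output and the disturbances of trial $k$. A reference $r_k(1),\dots,r_k(T)$ is announced before the trial, and $e_k(t)=r_k(t)-y_k(t)$.

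A *learning law* is a deterministic rule that selects $u_k(t)$ from the earlier trials, the announced references and $x_k(t)$. It is *open-loop* if it uses no output of the current trial.

**Problem Statement.** Find a learning law, independent of the plant, that keeps all signals bounded and makes $\limsup_k\|e_k(t+1)\|$ as small as possible. In particular, determine when it is possible to achieve perfect tracking,
$$\lim_{k\to\infty}e_k(t+1)=0,\qquad\forall t\in\mathbb Z_{T-1}. \tag{2}$$

We need a condition saying that the input can influence the next output sufficiently. For a nonempty compact set $X$ of histories at time $t$, put
$$F_i^-(u)=\min_{x\in X}f_{t,i}(x,u),\qquad F_i^+(u)=\max_{x\in X}f_{t,i}(x,u).$$
We call $f_t$ *robustly solvable on $X$* if for every $C>0$ there is a radius $R$ such that every continuous $h:B_R\to\mathbb R^p$ with
$$F_i^-(u)-C\le h_i(u)\le F_i^+(u)+C,\qquad\forall u\in B_R,\ \forall i, \tag{3}$$
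has a zero. Our assumptions are as follows.

- **(H1)** Each $f_t$ is continuous, and the sequences $(w_k)$ and $(r_k)$ are bounded.
- **(H2)** Each $f_t$ is robustly solvable on every one-point set.
- **(H3)** Each $f_t$ is robustly solvable on every nonempty compact set.

Assumption (H2) says that the current input can cancel any bounded continuous perturbation of the next output. The stronger (H3) is needed for (1) only when feedback is not used. No bound or radius is known to the law.

**Lemma 1.** *Let the maps $f_t$ be continuous.*

1. *If $p=1$, then (H2) holds if and only if every $f_t(x,\cdot)$ is onto.*
2. *(H2) holds if every $f_t(x,\cdot)$ has a continuous right inverse. It also holds if $p=q$ and every $f_t(x,\cdot)$ is proper with nonzero Brouwer degree.*
3. *(H3) holds if $p=q=1$ and every $f_t(x,\cdot)$ is strictly monotone and onto. It also holds if (H2) holds and $f_t(x,u)-f_t(0,u)$ is bounded on $X\times\mathbb R^q$ for every compact $X$.*

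*Proof.* See Appendix A. ∎

By part 3, every plant considered in [5] satisfies (H3).

We next measure nonrepetitiveness. A two-sided sequence $\eta$ is a *pattern* of a bounded sequence $w$ if there are $k_s\to\infty$ such that $w_{k_s+m}\to\eta_m$ for every integer $m$. The set $\Omega(w)$ of all patterns is nonempty and compact, and $S\Omega(w)=\Omega(w)$. For $-1\le t\le T-1$, define
$$D_t(w)=\max\|\eta_0(t)-\eta_0'(t)\|, \tag{4}$$
where the maximum is over all $\eta,\eta'\in\Omega(w)$ such that
$$\eta_m=\eta_m'\quad(m<0),\qquad \eta_0(s)=\eta'_0(s)\quad(-1\le s<t). \tag{5}$$
Thus $D_t(w)$ is the largest difference that can follow identical pasts. We call $w$ *predictable* if $D_t(w)=0$ for all $t\ge-1$. Equivalently, two patterns that agree for $m<0$ also agree at $m=0$.

**Lemma 2.** *Let $w$ be bounded. For every $n\ge1$ and every continuous $P$,*
$$D_t(w)\le2\limsup_{k\to\infty}\|w_k(t)-P(w_{k-1},\dots,w_{k-n})\|. \tag{6}$$
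*Moreover, $w$ is predictable in each of the following cases.*

1. *$w_k-P(w_{k-1},\dots,w_{k-n})\to0$ for some $n$ and some continuous $P$.*
2. *$w$ is almost periodic in the sense of Bohr.*
3. *$w$ is band-limited, meaning that $w_k=\sum_{j}a_jb_{k-j}$ for a bounded two-sided sequence $b$ and a real kernel $a$ whose transfer function is $C^1$ on the unit circle and vanishes on some open arc.*

*Proof.* See Appendix B. ∎

*Remark 1.* The condition $w_k-w_{k-1}\to0$ of [5] is case 1 with $P$ the identity. Case 1 also contains every bounded sequence generated by a linear internal model, and chaotic recursions. Case 3 reflects the classical predictability of band-limited signals [22]. The missing band may be arbitrarily narrow, and its location need not be known.

## III. Optimization-Based Design

The law looks for an input that is equally close to a past trial with a positive error and to a past trial with a negative error. Closeness takes account of the trials that preceded each of them.

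Let $z_k=(u_k,y_k)$ be the full record of trial $k$, with $z_k=0$ for $k\le0$. Define the current information by
$$c_k(t)=\begin{cases}\big(r_k(t+1),x_k(t)\big)&\text{in feedback mode},\\[2pt] \big(r_k(t+1),u_k(0),\dots,u_k(t-1)\big)&\text{in open-loop mode}.\end{cases}$$
A candidate input $u$ at time $t$ of trial $k$ is compared with trial $j$, $1\le j<k$, through
$$d_{k,t}(u,j)=\frac1j+\|u-u_j(t)\|+\|c_k(t)-c_j(t)\|+\sum_{m\ge1}2^{-m}\min\{1,\|z_{k-m}-z_{j-m}\|\}. \tag{7}$$
The term $1/j$ prevents early transients from having a lasting influence.

Fix a tolerance $\rho\ge0$, which may be chosen separately for each $t$. For an integer $M\ge1$, let
$$N_i^\pm(u;M)=\min\Big(\{1/M\}\cup\{d_{k,t}(u,j):\ j<k,\ \pm e_{j,i}(t+1)>\rho\}\Big). \tag{8}$$

**Algorithm 1: Equidistance ILC.** For each trial $k$, do (S1) and (S2) for $t=0,\dots,T-1$, and then do (S3).

- **(S1)** Minimize $M$ over integers $M\ge1$ and inputs $u\in B_M$, subject to
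$$N_i^+(u;M)=N_i^-(u;M),\qquad i=1,\dots,p. \tag{9}$$
- **(S2)** Denote the minimum by $M_k(t)$, and take any minimizing input as $u_k(t)$.
- **(S3)** Store $z_k$ and $r_k$.

The problem in (S1) is always feasible. Indeed, $d_{k,t}(u,j)>1/k$, so both sides of (9) equal $1/k$ when $M=k$. In open-loop mode, the whole input can be computed before the trial starts.

*Remark 2.* The functions (8) are piecewise affine in $u$, so (S1) reduces to finitely many linear feasibility problems. Our results hold for every choice in (S2). For example, one may take the minimizer nearest to the input proposed by another ILC scheme. Memory and computation grow with $k$. For a related obstruction to smooth finite-dimensional designs in output regulation, see [23].

## IV. Convergence Analysis Results

### A. Boundedness of System Trajectories

**Theorem 1.** *Let (H1) hold. Apply Algorithm 1 in feedback mode under (H2), or in either mode under (H3). Then $M_k(t)$, $u_k(t)$ and $y_k(t)$ are bounded uniformly in $k$ and $t$.*

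The bound on $M_k(t)$ matters because (9) is vacuous for very large $M$. We obtain it from the following zero-existence statement.

**Lemma 3.** *Let $f_t$ be continuous and robustly solvable on $X$. Let $K>0$, and let $R$ be a radius corresponding to $C=K+1$. Suppose that $g:B_R\to[-1,1]^p$ is continuous, with $g_i\ge0$ wherever $F_i^->K$ and $g_i\le0$ wherever $F_i^+<-K$. Then $g$ has a zero.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* We use induction over $t$. The sequence $x_k(0)=w_k(-1)$ is bounded. Suppose that all $x_k(t)$ lie in a compact set $X$, and put
$$K=1+\sup_k\|r_k\|+\sup_k\|w_k\|.$$

*Step i).* We find an integer $\bar M$ with the following property. For each $k$, there is a set on which $f_t$ is robustly solvable, with envelopes $F^\pm$ and radius $R\le\bar M$ as in Lemma 3, such that
$$F_i^-(u)-1\le f_{t,i}\big(x_j(t),u_j(t)\big)\le F_i^+(u)+1 \tag{10}$$
for all $i$, whenever $u\in B_R$ and $d_{k,t}(u,j)<1/\bar M$.

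Under (H3), use $X$ itself. Since $\|u-u_j(t)\|<1/\bar M$, uniform continuity on $X\times B_{R+1}$ gives (10) for large $\bar M$.

Under (H2) in feedback mode, let $R_x$ be the radius for $\{x\}$. Choose $\theta_x>0$ such that $\|f_t(x',u')-f_t(x,u)\|\le1$ whenever $u\in B_{R_x}$, $\|u'-u\|\le\theta_x$ and $\|x'-x\|\le2\theta_x$. Finitely many open balls with centers $x\in X$ and radii $\theta_x$ cover $X$. Let $\bar M$ exceed the corresponding numbers $R_x$ and $1/\theta_x$. Given $k$, choose a center $x$ whose ball contains $x_k(t)$. Then $d_{k,t}(u,j)<1/\bar M$ implies $\|x_j(t)-x\|\le2\theta_x$ and $\|u_j(t)-u\|\le\theta_x$. Hence (10) holds for the set $\{x\}$.

*Step ii).* Fix $k$, and let $g_i(u)=N_i^+(u;\bar M)-N_i^-(u;\bar M)$ on $B_R$. This map is continuous and takes values in $[-1,1]^p$.

If $F_i^-(u)>K$, then (1) and (10) show that every trial $j$ with $d_{k,t}(u,j)<1/\bar M$ has $e_{j,i}(t+1)<0$. Thus $N_i^+(u;\bar M)=1/\bar M$, and $g_i(u)\ge0$. Likewise, $F_i^+(u)<-K$ implies $g_i(u)\le0$.

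By Lemma 3, (9) is feasible with $M=\bar M$. Therefore $\|u_k(t)\|\le M_k(t)\le\bar M$ for all $k$. By (1), $x_k(t+1)$ is bounded, which completes the induction. ∎

### B. Convergence of the Tracking Error

Let $Y_{t+1}(u,\omega)$ be the output at time $t+1$ of a trial with input sequence $u$ and uncertainty vector $\omega$. It is continuous and depends on $u$ only through $u(0),\dots,u(t)$. Define
$$\Lambda_t(w)=\sup\|Y_{t+1}(u,\eta_0)-Y_{t+1}(u,\eta'_0)\|\in[0,\infty],$$
where the supremum is over all $u$ and all $\eta,\eta'\in\Omega(w)$ that agree for $m<0$. This quantity is zero if $w$ is predictable. It is finite if the maps $f_t$ are Lipschitz in $x$, uniformly in $u$.

**Theorem 2.** *Let (H1) hold, and let $t\in\mathbb Z_{T-1}$.*

1. *Under (H2), Algorithm 1 in feedback mode gives*
$$\limsup_{k\to\infty}\|e_k(t+1)\|\le\max\{\rho,\ D_t(w)-\rho\}. \tag{11}$$
2. *Under (H3), Algorithm 1 in open-loop mode gives*
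$$\limsup_{k\to\infty}\|e_k(t+1)\|\le\max\{\rho,\ \Lambda_t(w)-\rho\}. \tag{12}$$

*In both cases, $\rho=0$ gives perfect tracking for every predictable $w$.*

*Remark 3.* The bound (11) contains no plant constant and no factor growing with $t$. If $\|w_k(t)\|\le\beta$ for all $k$, then (6) shows that $\rho=\beta$ gives asymptotic error at most $\beta$, for arbitrary bounded initial shifts and references. The same holds if only the increments $w_k(t)-w_{k-1}(t)$ are bounded by $\beta$.

The proof rests on the fact that every persistent error has an opposite error in an almost identical situation. This fact does not use the plant equation.

**Lemma 4.** *Suppose that $z_k$, $r_k$ and $M_k(t)$ are bounded under Algorithm 1. Fix $t$, $i$ and $\sigma\in\{-1,1\}$, and suppose that*
$$\mathcal K=\{k:\sigma e_{k,i}(t+1)>\rho\}$$
*is infinite. Then for all large $k\in\mathcal K$ there is $j=j(k)<k$ with $\sigma e_{j,i}(t+1)<-\rho$, such that, as $k\to\infty$ in $\mathcal K$,*
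$$j\to\infty,\quad u_k(t)-u_j(t)\to0,\quad c_k(t)-c_j(t)\to0,\quad z_{k-m}-z_{j-m}\to0\quad(m\ge1). \tag{13}$$

*Proof.* See Appendix D. ∎

*Proof of Theorem 2.* By Theorem 1, Lemma 4 applies and $L=\limsup_k\|e_k(t+1)\|$ is finite. Suppose that $L>\rho$. Choose $i$, $\sigma$ and a subsequence along which $\sigma e_{k,i}(t+1)\to L$. With $j=j(k)$ from Lemma 4, along this subsequence,
$$L+\rho\le\liminf\|e_k(t+1)-e_j(t+1)\|. \tag{14}$$
Pass to a further subsequence such that $w_{k+m}\to\eta_m$ and $w_{j+m}\to\eta'_m$ for every $m$, and $u_k\to\bar u$. Both $\eta$ and $\eta'$ belong to $\Omega(w)$.

By (1), $w_k$ is a fixed continuous function of $z_k$. The records are bounded, so uniform continuity and (13) give $\eta_m=\eta'_m$ for $m<0$. Also, $r_k(t+1)-r_j(t+1)\to0$.

In feedback mode, $x_k(t)-x_j(t)\to0$. Each $w_k(s)$ with $s<t$ is a continuous function of $x_k(t)$, so $\eta$ and $\eta'$ satisfy (5). Moreover,
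$$f_t(x_k(t),u_k(t))-f_t(x_j(t),u_j(t))\to0.$$
The right side of (14) therefore equals $\|\eta_0(t)-\eta_0'(t)\|\le D_t(w)$. This proves (11).

In open-loop mode, $u_j(s)\to\bar u(s)$ for $s\le t$. The right side of (14) then equals
$$\|Y_{t+1}(\bar u,\eta_0)-Y_{t+1}(\bar u,\eta'_0)\|\le\Lambda_t(w).$$
This proves (12). ∎

### C. Optimality

There can be no lower bound for one fixed sequence $w$, because a law could have that sequence stored in advance. The appropriate competitor knows the plant and all patterns of $w$, but not when they occur.

**Theorem 3.** *Fix a plant (1), a reference sequence, a time $t\in\mathbb Z_{T-1}$, and any learning law.*

1. *For every bounded $w$, there is a bounded $w'$ with $\Omega(w')=\Omega(w)$ under which*
$$\limsup_{k\to\infty}\|e_k(t+1)\|\ge D_t(w)/2.$$
*If the law is open-loop and all maps $f_s$ are affine, the same holds with $\Lambda_t$ in place of $D_t$.*

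2. *Let $D\ge2\rho\ge0$. Suppose that the law gives $\limsup_k\|e_k(t+1)\|\le\rho$ for every bounded $w$ with $D_t(w)\le2\rho$. Then there is a bounded $w$ with $D_t(w)\le D$ under which*
$$\limsup_{k\to\infty}\|e_k(t+1)\|\ge D-\rho.$$

*Remark 4.* By part 1, Algorithm 1 in feedback mode with $\rho=D_t(w)/2$ attains the least worst-case error available to a law that knows the plant and $\Omega(w)$. By part 2, the second branch of (11) cannot be lowered while the first is kept. In particular, no law guarantees error at most $\kappa D_t(w)$ for all bounded $w$ if $\kappa<1$. We do not claim that (12) is optimal for nonlinear plants.

To construct unfavorable uncertainties, we join pieces of patterns. A *$\delta$-chain* is a finite sequence $\xi^0,\dots,\xi^l$, $l\ge1$, with $\operatorname{dist}(S\xi^j,\xi^{j+1})<\delta$ for all $j<l$.

**Lemma 5.** *Let $w$ be bounded.*

1. *Any two points of $\Omega(w)$ are joined, in either order, by a $\delta$-chain in $\Omega(w)$, for every $\delta>0$.*
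2. *If $\xi^k\in\Omega(w)$ and $\operatorname{dist}(S\xi^k,\xi^{k+1})\to0$, then $w'_k=\xi_0^k$ is bounded, and $\Omega(w')$ is the set of limit points of $(\xi^k)$.*

*Proof.* See Appendix E. ∎

*Proof of Theorem 3.* *1):* Let $\eta,\eta'$ attain (4). We construct $(\xi^k)$ in stages $s=1,2,\dots$ and put $w'_k=\xi^k_0$.

In stage $s$, follow a $1/s$-chain from the current point, through a finite $1/s$-net of $\Omega(w)$, to $S^{-s}\eta$. Then choose one of two options:

- continue along the orbit from $S^{-s}\eta$ to $\eta$;
- replace the endpoint by $S^{-s}\eta'$ and continue along its orbit to $\eta'$.

By (5), the replacement moves the endpoint by at most $2^{1-s}$.

The two options give the same uncertainties before their last trial, and the same uncertainties before $w'_k(t)$ within that trial. Hence they give the same $x_k(t)$ and $u_k(t)$. Their errors at time $t+1$ differ by a vector of norm $D_t(w)$. Choose an option whose error has norm at least $D_t(w)/2$. Lemma 5 gives $\Omega(w')=\Omega(w)$, which proves the first claim.

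For an affine plant, $Y_{t+1}(u,\eta_0)-Y_{t+1}(u,\eta'_0)$ is independent of $u$. By compactness, some pair $\eta,\eta'$ attains $\Lambda_t(w)$. An open-loop law uses the same input throughout the last trial of both options, so the same construction applies.

*2):* Set all uncertainties to zero except the first component of $w_k(t)$, which we call $\omega_k$. Let $a_k$ be the first component of $r_k(t+1)-f_t(x_k(t),u_k(t))$. It is determined before $\omega_k$, and $e_{k,1}(t+1)=a_k-\omega_k$.

In stage $s$, take $\omega_k=-\rho\operatorname{sign}a_k$ as long as $|a_k|\ge1/s$. At the first trial with $|a_k|<1/s$, take $\omega_k=D-\rho$ and proceed to stage $s+1$.

If stage $s$ never ended, then (6) would give $D_t(w)\le2\rho$, while the error would remain at least $\rho+1/s$. This contradicts the hypothesis. Thus every stage ends, with an error of at least $D-\rho-1/s$. Finally, $\omega_k\in[-\rho,D-\rho]$, so $D_t(w)\le D$. ∎

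Since $D_t(w)$ depends only on $\Omega(w)$, Theorems 2 and 3 give the following characterization.

**Corollary 1.** *Under (H1) and (H2), the following are equivalent.*

1. *Some learning law achieves (2) for every bounded $w'$ with $\Omega(w')=\Omega(w)$.*
2. *$D_0(w)=\dots=D_{T-1}(w)=0$.*
3. *Algorithm 1 in feedback mode with $\rho=0$ achieves (2) for every such $w'$.*

*If also $D_{-1}(w)=0$, these conditions say that $w$ is predictable. Under (H3), the open-loop mode then suffices.*

## V. Robustness Against Nonrepetitive Models

In (1), each record determines the uncertainty of its trial, although through an unknown function. This fails when the uncertainty changes the model itself. Consider
$$y_k(t+1)=f_t\big(x_k(t),u_k(t),\pi_k\big),\qquad y_k(0)=f_{-1}(\pi_k), \tag{15}$$
where $(\pi_k)$ is an unmeasured bounded sequence in a Euclidean space of unknown dimension. We assume the following.

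- **(H4)** The plant is SISO and the reference $r$ is the same in all trials. All maps in (15) are continuous on their full Euclidean domains. For $t\in\mathbb Z_{T-1}$, every $f_t(x,\cdot,\pi)$ is strictly monotone and onto.

The direction of monotonicity need not be known. Predictability is now replaced by *joint recurrence*, a one-sided form of weak rigidity [21].

- **(R)** For every finite set $\{\eta^1,\dots,\eta^n\}\subset\Omega(\pi)$, there are integers $m_s\to\infty$ such that $S^{-m_s}\eta^\nu\to\eta^\nu$ for all $\nu$.

Condition (R) holds if $\pi_k-\pi_{k-1}\to0$, since all patterns are then constant. It also holds if $\pi$ is almost periodic, since all patterns inherit its almost periods.

**Theorem 4.** *Let $\pi$ be bounded.*

1. *If (R) holds, then for every plant (15) satisfying (H4), Algorithm 1 with $\rho=0$, in either mode, keeps all signals bounded and achieves (2).*

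2. *If (R) fails, there are an integer $n$ and a bounded Lipschitz function $\psi$ with the following property. For the plant*
$$y_k(0)=0,\qquad y_k(1)=u_k(0)+\psi(\pi^1_k,\dots,\pi_k^n), \tag{16}$$
*any fixed reference and any learning law, there are bounded sequences $\pi^\nu$ with $\Omega(\pi^\nu)\subset\Omega(\pi)$ under which $\limsup_k|e_k(1)|\ge1/2$.*

*Remark 5.* If $\pi$ satisfies (R), so does every finite stack of bounded sequences whose patterns lie in $\Omega(\pi)$. Hence (R) is necessary and sufficient for perfect tracking in all plants satisfying (H4) that are driven by such stacks. This is true whether or not the plant is known.

For the proof, let $Y(u,\pi)$ be the output trajectory of (15). Write a pattern of the records as $\zeta=(\bar u_m,\bar y_m)_m\in\Omega(z)$. We say that $\eta\in\Omega(\pi)$ *explains $\zeta$ at $m$* if $\bar y_m=Y(\bar u_m,\eta_m)$. Let $E(\zeta)$ be the set of patterns that explain $\zeta$ at every $m$. Let $E^-(\zeta)$ be the set of those that explain it at every $m<0$.

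**Lemma 6.** *Let (H4) and (R) hold, and let the records be bounded. For every $\zeta\in\Omega(z)$, there is $\zeta^*\in\Omega(z)$ such that*
$$E^-(\zeta)\subset E(\zeta^*)=E^-(\zeta^*).$$

*Proof.* See Appendix F. ∎

*Proof of Theorem 4.* *1):* Regard $(x_k(t),\pi_k)$ as the history. Lemma 1 gives (H3). The proof of Theorem 1 under (H3) does not require the history to be measured. It therefore shows that $z_k$ and $M_k(t)$ are bounded, and Lemma 4 applies.

*Step i).* Let $\zeta\in\Omega(z)$ have a nonzero error at $m=0$, say
$$\sigma\big[r(t+1)-\bar y_0(t+1)\big]>0.$$
Choose trials $k_s\to\infty$ along which the shifted sequences $z$ and $\pi$ converge to $\zeta$ and some $\eta$. By continuity, $\eta\in E(\zeta)$.

Let $j_s=j(k_s)$ be given by Lemma 4. Pass to a subsequence along which the shifts of $\pi$ by $j_s$ converge to some $\eta'\in\Omega(\pi)$. By (13), $z_{j_s+m}\to\zeta_m$ for $m<0$, and $u_{j_s}(\tau)\to\bar u_0(\tau)$ for $\tau\le t$. Hence
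$$\eta'\in E^-(\zeta),\qquad\sigma\big[r(t+1)-Y_{t+1}(\bar u_0,\eta'_0)\big]\le0. \tag{17}$$
In particular, $\eta'\notin E(\zeta)$. Thus any pattern of the records for which $E=E^-$ has zero error at $m=0$.

*Step ii).* Suppose that (2) fails. Then some $\zeta\in\Omega(z)$ has a nonzero error at $m=0$. Let $t+1$ be the first time at which this error is nonzero, and take $\sigma,\eta,\eta'$ from Step i).

Take $\zeta^*$ from Lemma 6. By Step i), it has zero error at $m=0$. Since $\eta,\eta'\in E(\zeta^*)$, its input $u^*$ at $m=0$ tracks $r$ exactly under both parameters $\eta_0$ and $\eta'_0$.

Under $\eta_0$, the inputs $\bar u_0$ and $u^*$ both give zero error up to time $t$. Strict monotonicity gives $\bar u_0(\tau)=u^*(\tau)$ successively for all $\tau<t$. Also, $\bar u_0(t)\ne u^*(t)$.

The direction of monotonicity of $f_t$ does not depend on $(x,\pi)$, as shown in Appendix A. Replacing $u^*(t)$ by $\bar u_0(t)$ therefore produces errors of the same strict sign under $\eta_0$ and $\eta_0'$. This contradicts (17).

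*2):* We first show that there are a finite stack $\eta=(\eta^1,\dots,\eta^n)$ of patterns and $\varepsilon>0$ such that
$$\|\eta_{-m}-\eta_0\|\ge\varepsilon,\qquad\forall m\ge1. \tag{18}$$
Suppose not, and take any finite family of patterns. Apply the failure of (18), with $\varepsilon=1/s$, to the stack of all their shifts by at most $s$ places. This gives $m_s\ge1$ such that $S^{-m_s}\xi\to\xi$ for every member $\xi$ of the family. Either $m_s\to\infty$, or some value occurs infinitely often. In the latter case that value is a common period, and we may use its multiples. Thus (R) would hold, a contradiction.

Put $\psi(v)=\max\{0,1-\|v-\eta_0\|/\varepsilon\}$. Then $\psi(\eta_0)=1$, and $\psi(\eta_{-m})=0$ for $m\ge1$.

We construct the sequences $\pi^\nu$ from chains, in stages that begin and end at $\eta$. In stage $s$, compactness gives $a>b\ge1$ such that
$$\operatorname{dist}(S^{-a}\eta^\nu,S^{-b}\eta^\nu)<1/s,\qquad\nu=1,\dots,n.$$
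For each $\nu$, take a $1/s$-chain from $\eta^\nu$ to $S^{-a}\eta^\nu$, and close it by following the orbit to $\eta^\nu$. Repeat these closed chains until they have a common length, and delete the last $a$ steps. We obtain chains of equal length from $\eta^\nu$ to $S^{-a}\eta^\nu$. Follow them simultaneously, and then choose one of two options:

- continue along the orbit from $S^{-a}\eta$ to $\eta$;
- replace the endpoint by $S^{-b}\eta$ and continue along the orbit to $\eta$.

In both options, $\psi$ vanishes for $b$ trials, starting with the endpoint. The law therefore applies the same input in the next trial. In that trial, $\psi=\psi(\eta_{b-a})=0$ in the first option and $\psi=\psi(\eta_0)=1$ in the second. Choose an option with error at least $1/2$ in absolute value.

All jumps in stage $s$ are smaller than $2/s$. Lemma 5 gives $\Omega(\pi^\nu)\subset\Omega(\pi)$, which completes the proof. ∎

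## VI. Illustrative Examples

The following examples are consequences of the theorems. No numerical tests are reported.

*Example 1.* Consider the test plant of [5],
$$y_k(t+1)=\sin y_k(t)+\cos y_k(t-1)+\frac{t+1}{t+2}u_k(t)+\cos y_k(t)\sin u_k(t-1)+w_k(t),$$
with zero signals at negative times. It satisfies (H3). Let $a_{k+1}=4a_k(1-a_k)$ be a dense orbit in $[0,1]$, and take $y_k(0)=1.5+a_k$ and $w_k(t)=10a_k\cos t$.

The increments do not tend to zero, so the perfect-tracking result of [5] does not apply. By Lemma 2 and Theorem 2, the open-loop mode with $\rho=0$ tracks every bounded sequence of references perfectly.

If the disturbance is instead arbitrary with $|w_k(t)|\le0.01$, the feedback mode with $\rho=0.01$ gives asymptotic error at most $0.01$ at every time. By Theorem 3, no learning law can guarantee less.

*Example 2.* Identify $\mathbb R^2$ with $\mathbb C$, and let
$$y_k(t+1)=\exp\!\big(\mathrm i|y_k(t)|^2\big)\,u_k(t)^2+y_k(t)^3+w_k(t).$$
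This plant is not globally Lipschitz. Its input Jacobian vanishes at zero and rotates with the output, and its input map has no continuous right inverse. That map is nevertheless proper of degree two, so (H2) holds. The feedback mode with $\rho=0$ achieves perfect tracking for all bounded references and all band-limited uncertainties.

*Example 3.* For a fixed reference and any real $\alpha$, let
$$y_k(t+1)=\exp(\cos\alpha k^2)\,u_k(t)^3+y_k(t)^2\cos k,\qquad y_k(0)=0.$$
The patterns of $\pi_k=(\cos\alpha k^2,\cos k)$ have the form
$$\eta_m=\big(\cos(\alpha m^2+\beta m+\gamma),\ \cos(m+\gamma')\big).$$
Finitely many real polynomials with zero constant term tend simultaneously to zero modulo $2\pi$ along some sequence of integers $m_s\to\infty$ [25]. Applying this to $\alpha m^2$, $2\alpha m$, $m$ and the finitely many relevant $\beta m$ gives (R). Theorem 4 yields perfect tracking.

In contrast, the logistic sequence of Example 1 has a pattern with $\eta_0=1/2$ and $\eta_{-m}\downarrow0$, so it violates (R). It is rejected in the additive form of Example 1, but there are plants in which variations of this type defeat every learning law.

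## VII. Conclusions

For continuous, robustly solvable plants with bounded additive uncertainties and current-trial feedback, the best worst-case asymptotic error of deterministic ILC depends only on the unpredictability of the disturbance. One equidistance law attains that error when its tolerance is matched, and comes within the optimal factor of two without any tuning. For monotone SISO plants with a fixed reference, the same law removes unmeasured model variations under joint recurrence, which is also necessary in the sense of Theorem 4.

These results give no convergence rate and no a priori bound on transients. They assume exactly measured outputs and an input that acts on the next output. Efficient implementations, higher relative degree, and the optimal open-loop error for nonlinear plants are not settled here.

## Appendix A: Proof of Lemma 1

*1):* Under (H2), taking $h=f_t(x,\cdot)-c$ for each constant $c$ shows surjectivity. Conversely, choose $u^\pm$ with $\pm f_t(x,u^\pm)>C$, and a ball $B_R$ containing both. Every continuous $h$ satisfying (3) changes sign on the segment between them.

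*2):* Let $\varphi$ be a continuous right inverse, and let $B_R$ contain $\varphi([-C,C]^p)$. If $h$ satisfies (3), then $v\mapsto v-h(\varphi(v))$ maps $[-C,C]^p$ into itself. Brouwer's theorem gives a fixed point, and hence a zero of $h$.

In the proper case, choose $R$ such that $\|f_t(x,u)\|>C$ for $\|u\|\ge R$. The linear homotopy from $f_t(x,\cdot)$ to $h$ has no zero on the boundary of $B_R$. Thus $h$ has nonzero degree and has a zero.

*3):* In the monotone case, $f_t(x,1)-f_t(x,0)$ is continuous and nonzero on a connected space. Its sign is therefore constant, and by symmetry we may assume it is positive. For each $x\in X$, there is $R_x>0$ such that $\pm f_t(x',\pm R_x)>C$ for all $x'$ near $x$. Compactness and monotonicity give one $R$ that works for all of $X$. Then (3) implies $h(-R)<0<h(R)$.

In the other case, let $b$ bound $\|f_t(x,u)-f_t(0,u)\|$ on $X\times\mathbb R^q$. Then (3) implies $\|h-f_t(0,\cdot)\|\le C+b$, and (H2) applies. ∎

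## Appendix B: Proof of Lemma 2

Let $\ell$ be the upper limit in (6). By continuity, every pattern satisfies
$$\|\eta_0(t)-P(\eta_{-1},\dots,\eta_{-n})\|\le\ell.$$
Patterns satisfying (5) have the same predicted value, so (6) follows. This also proves case 1. For case 2, apply (6) with the predictor $w_{k-n}(t)$, where $n$ is an $\varepsilon$-almost period, and let $\varepsilon\to0$.

For case 3, let $A(\lambda)=\sum_ja_j\lambda^j$ on the unit circle. Its support lies in a proper closed arc $\Gamma$. By Runge's theorem, $1/\lambda$ is a uniform limit of polynomials on $\Gamma$. Hence there is a polynomial $Q$ with $Q(0)=1$ and $|Q|\le1/2$ on $\Gamma$.

It follows that $Q^nA\to0$ in $C^1$ on the circle. The $\ell^1$ norm of the Fourier coefficients of a function is bounded by a constant times its $C^1$ norm. Writing $Q^n=1+\sum_{l\ge1}q_{n,l}\lambda^l$, we obtain
$$\sup_k\Big\|w_k+\sum_{l\ge1}q_{n,l}w_{k-l}\Big\|\to0\qquad(n\to\infty).$$
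Taking real parts gives finite linear predictors with arbitrarily small error. Now apply (6). ∎

## Appendix C: Proof of Lemma 3

Define the continuous map
$$h_i=\max\{F_i^--K,0\}+\min\{F_i^++K,0\}+g_i.$$
The sum of the first two terms is the point of $[F_i^--K,F_i^++K]$ nearest to zero. Thus $h$ satisfies (3) with $C=K+1$, and it has a zero $u$.

If $F_i^-(u)>K$, then $h_i(u)>0$. If $F_i^+(u)<-K$, then $h_i(u)<0$. Neither is possible, so $g_i(u)=h_i(u)=0$ for every $i$. ∎

## Appendix D: Proof of Lemma 4

The points
$$v_k=\big(u_k(t),c_k(t),z_{k-1},z_{k-2},\dots\big)$$
lie in a product of compact sets. The quantity $d_{k,t}(u_k(t),j)-1/j$ is the distance between $v_k$ and $v_j$ in a metric for the product topology.

Fix $\varepsilon>0$. The set $\{v_j:j\in\mathcal K,\ j\ge1/\varepsilon\}$ is totally bounded, so it contains a finite $\varepsilon$-net. For every $k\in\mathcal K$ larger than all indices in this net,
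$$N_i^{\sigma}\big(u_k(t);M_k(t)\big)\le2\varepsilon.$$
Thus this quantity tends to zero along $\mathcal K$. By (9), so does $N_i^{-\sigma}(u_k(t);M_k(t))$.

Since $1/M_k(t)$ is bounded away from zero, the latter minimum is eventually attained by a trial $j(k)$ with $\sigma e_{j(k),i}(t+1)<-\rho$. Then $d_{k,t}(u_k(t),j(k))\to0$, and (13) follows from (7). ∎

## Appendix E: Proof of Lemma 5

Extend $w$ by zero for $k\le0$. Then $\Omega(w)$ is the omega-limit set of a precompact forward orbit of $S$. For a continuous map of a metric space, such a set is internally chain transitive [24, Lemma 2.1]. This is exactly part 1.

For part 2, the entries of all patterns are bounded by $\sup_k\|w_k\|$. The hypothesis gives $\xi^{k+1}_m-\xi^k_{m+1}\to0$ for each fixed $m$. Applying this finitely many times gives $w'_{k+m}-\xi^k_m\to0$ for every integer $m$. Hence the shifts of $w'$ and the sequence $(\xi^k)$ have the same limit points. ∎

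## Appendix F: Proof of Lemma 6

For each $\eta\in\Omega(\pi)$, the set $\{\zeta'\in\Omega(z):\eta\in E(\zeta')\}$ is closed in the compact space $\Omega(z)$. The finite intersection property therefore gives the following fact.

**(F)** If every finite subset of $G\subset\Omega(\pi)$ is contained in some $E(\zeta')$, then $G$ is contained in some $E(\zeta')$.

Let $\zeta\in\Omega(z)$, and take finitely many members of $E^-(\zeta)$. Choose $m_s\to\infty$ for them by (R). Along a subsequence, $S^{-m_s}\zeta$ converges to some $\zeta'\in\Omega(z)$. For each fixed $m$, we have $m-m_s<0$ for large $s$, so each chosen $\eta$ satisfies
$$\bar y_{m-m_s}=Y(\bar u_{m-m_s},\eta_{m-m_s}).$$
Passing to the limit shows that $\eta\in E(\zeta')$. By (F),
$$\text{for every }\zeta\in\Omega(z),\text{ there is }\zeta'\in\Omega(z)\text{ with }E^-(\zeta)\subset E(\zeta'). \tag{19}$$

Now fix $\zeta$, and order by inclusion the sets $E(\zeta')$ that contain $E^-(\zeta)$. This family is nonempty by (19). Every totally ordered subfamily has an upper bound by (F). Zorn's lemma gives a maximal member $E(\zeta^*)$.

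Applying (19) to $\zeta^*$ gives $E(\zeta^*)\subset E^-(\zeta^*)\subset E(\zeta^{**})$ for some $\zeta^{**}$. By maximality, these three sets are equal. ∎
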